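\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ser}[1]{\langle #1\rangle}
\newcommand{\elo}{\underline{e}}
\newcommand{\ehi}{\overline{e}}

\title{Nearly matching bounds on the growth exponent of the number of distinct $k$-decks of a pool of strands}
\author{Claude}
\date{Autonomous unpublished manuscript}
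\begin{document}
\maketitle

\begin{abstract}
A DNA archive keeps many strands in one pool, and a read does not say which
strand it came from. If the readout of one word is modelled by its $k$-deck, the
vector of its length-$k$ subsequence counts, then the readout of a pool is the
sum of the decks of its strands. We ask for the number $D_{q,k}(n,M)$ of such
sums over pools of $M$ words of length $n$ on $q$ letters, where $q,k\ge2$ and
$M$ are fixed and $n$ grows.

We reduce the question to counting the moment vectors of $M$ lattice points. This
gives $D_{q,k}(n,M)=O(n^{U})$ for an explicit integer $U=U_q(k,M)$. For all $q$,
$k$ and $M$, the upper and lower growth exponents fall short of $U$ by at most
$\min\{2qM^2,O(q^k)\}$, which is a fraction $O(1/k)$ of $U$. For $M=q^{\theta k}$
with $0\le\theta<1$ both equal
\[
  k\,q^k\left(1-\rho\!\left(\tfrac1{1-\theta}\right)\right)+O(q^k),
\]
where $\rho$ is Dickman's function.

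We also prove $D_{q,k}(n,M)=\Theta(n^U)$ when $k>M\lceil\log_qM\rceil$ and when
$M\ge4k^2(k+1)q^{k-1}$, and $D_{q,k}(n,M)=n^{U+o(1)}$ for every $M$ when $k=2$ or
$(q,k)=(2,3)$. The order is not always a power of $n$, since
$D_{2,2}(n,3)=\Theta(n^5/\sqrt{\log n})$. Whether $U$ is the exact exponent in
all remaining cases is left open.
\end{abstract}

\section{Introduction}

\subsection{DNA pools and their readout}

Data written to DNA is spread over many strands, which are stored together in no
particular order. Nilforoushan and Parvaresh \cite{np} list this pool among the
components of a storage system, and then analyse the readout of a single word,
modelled by its $k$-deck. We keep their model of the readout and apply it to the
whole pool.

\begin{definition}[Deck of a pool]
Let $\mathcal A$ be an alphabet of size $q$, and let $X_u$ be the number of
occurrences of $u$ as a subsequence of $X$. A \emph{pool} is a multiset of $M$
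words $X^{(1)},\dots,X^{(M)}\in\mathcal A^n$, its \emph{strands}. Its
\emph{$k$-deck} is $\bigl(\sum_iX^{(i)}_u\bigr)_{u\in\mathcal A^k}$. The number
of distinct $k$-decks of pools is denoted by $D_{q,k}(n,M)$.
\end{definition}

Thus $D_{q,k}(n,M)$ is the number of messages that $M$ strands can carry through
this readout. We measure it by the exponents
\[
  \elo=\liminf_{n\to\infty}\frac{\log D_{q,k}(n,M)}{\log n},\qquad
  \ehi=\limsup_{n\to\infty}\frac{\log D_{q,k}(n,M)}{\log n},
\]
and ask how they depend on $M$.

\begin{example}
The eight binary words of length three have distinct $2$-decks. Yet the pools
$\{001,100\}$ and $\{010,010\}$, which have no strand in common, both have the
deck $(2,2,2,0)$, listed in the order $00,01,10,11$.
\end{example}

\subsection{Moments: the idea}\label{sec:idea}

For one binary word of known length, the $3$-deck is determined by $w=X_1$,
$t=X_{01}$, $A=X_{001}$ and $B=X_{011}$, through identities such as
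$X_{101}=(w-1)t-2B$ \cite{np}. These identities are nonlinear, so they do not
survive summation. The deck of a pool amounts to the seven sums
\begin{equation}\label{eq:seven}
  \sum w_i,\quad\sum w_i^2,\quad\sum w_i^3,\quad\sum t_i,\quad\sum w_it_i,\quad
  \sum A_i,\quad\sum B_i .
\end{equation}
Entries that are redundant for one word therefore carry information for a pool.

It is not enough to count independent parameters. With three strands the sums
\eqref{eq:seven} are already algebraically independent, and their ranges multiply
to order $n^{17}$. But the first three take only $O(n^3)$ joint values, because
the $w_i$ are integers. For $M=1,2,3,\dots$ the true exponents turn out to be
\[
  9,\ 12,\ 14,\ 15,\ 16,\ 17,\ 17,\ \dots
\]
In general a set of parameters can be paid for in two ways: by recording its
values on every strand, or by recording the sums in which it occurs. Our upper
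bound uses the first for short Lyndon words and the second for long ones. Most of
the paper is spent showing that this loses little or nothing.

\subsection{Prior work}

The number $D_{q,k}(n,1)$ was bounded by Rigo and Salimov \cite{rigo}, by
Chrisnata, Kiah, Rao, Vardy, Yaakobi and Yao \cite{chrisnata}, and by Lejeune,
Rigo and Rosenfeld \cite{lejeune}. Writing $L_q(j)$ for the number of Lyndon
words of length $j$, Nilforoushan and Parvaresh \cite{np} proved
\[
  D_{q,k}(n,1)=O\!\left(n^{E_q(k)}\right),\qquad E_q(k)=\sum_{j\le k}jL_q(j)-1,
\]
with matching lower bounds for $k=2$ and for $(q,k)=(2,3)$, and conjectured that
the bound is always tight. That statement is the case $M=1$ of
Theorem~\ref{thm:exact}. We claim no novelty for this case, whose exponent can
also be read off from the growth theory of nilpotent groups and semigroups
\cite{bass,grigorchuk}.

Ban, Chen, Freilich, Servedio and Sinha \cite{ban} use decks of mixtures of
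words, with $k$ large enough in terms of $n$ to separate all mixtures.
Yehezkeally, Bar-Lev, Marcovich and Yaakobi \cite{yehezkeally} reconstruct pools
from contiguous substrings. For path signatures, the continuous analogue of
decks, mixtures appear in \cite{afs} and the description by weighted monomials in
\cite{cgm}; see \cite{roshan} for interpolation with such monomials. We know of
no earlier count of decks for $M\ge2$ and fixed $k$. The bound of \cite{np} gives
$\ehi\le ME_q(k)$, and the sizes of the entries give $\ehi\le kq^k$. The
classical techniques that we adapt are credited where they are used.

\subsection{Contributions}

Throughout, $q,k\ge2$ and $M\ge1$.
\begin{itemize}
\item[(C1)] We prove $D_{q,k}(n,M)=O(n^U)$, where $U=U_q(k,M)$ is a minimum of
$k+1$ explicit affine functions of $M$ (Theorem~\ref{thm:upper}).
\item[(C2)] We prove $D_{q,k}(n,M)=\Theta(n^U)$ for $k>M\lceil\log_qM\rceil$
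(Theorem~\ref{thm:exact}) and for $M\ge4k^2(k+1)q^{k-1}$
(Corollary~\ref{cor:sat}). For instance, two strands have exponent
$2E_q(k-1)+kL_q(k)$ for every $k\ge3$.
\item[(C3)] For all parameters $\elo\ge U-2qM^2$ (Theorem~\ref{thm:moderate}).
The error does not depend on $k$, whereas $U\ge q^k-1$.
\item[(C4)] For all parameters, $\elo$, $\ehi$ and $U$ are given by Dickman's
function up to $O(q^k)$ (Theorem~\ref{thm:dickman}). With (C3) this gives
$\elo\ge(1-O(1/k))U$, uniformly in $q$ and $M$ (Corollary~\ref{cor:relative}).
\item[(C5)] For $k=2$ and for $(q,k)=(2,3)$ we prove $\elo=\ehi=U$ for every $M$.
We also prove $D_{2,2}(n,3)=\Theta(n^5/\sqrt{\log n})$
(Section~\ref{sec:small}).
\end{itemize}

\subsection{Organization}

Notation is collected in Section~\ref{sec:prelim}. Section~\ref{sec:moments}
replaces words by lattice points, and Section~\ref{sec:upper} gives the upper
bound. Sections~\ref{sec:exact}--\ref{sec:large} contain three independent
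lower-bound arguments, suited to increasingly large pools.
Section~\ref{sec:small} treats short reads, and Section~\ref{sec:conj} states
what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $\mathcal A=\{a_1<\dots<a_q\}$. A word is \emph{Lyndon} if it is nonempty and
smaller than all its nontrivial rotations. Introduce one variable for each Lyndon
word other than $a_1$ of length at most $k$, and call that length its
\emph{weight}. Number the variables $x_1,\dots,x_d$ so that their weights satisfy
$1=w_1\le\dots\le w_d$. Degrees in these variables are always weighted. The
number of variables of weight $j$ is $\lambda_1=q-1$ for $j=1$ and
$\lambda_j=L_q(j)$ otherwise. Put
\[
  E(j)=\sum_{i\le j}i\lambda_i,\qquad s=\lceil\log_qM\rceil .
\]
Then $E(0)=0$ and $E(j)=E_q(j)$ for $j\ge1$. From $\sum_{i\mid j}iL_q(i)=q^j$ we
get $q^j-1\le E(j)\le2q^j$.

For $0\le t\le k$ let $\MM_t$ be the set of monomials of degree at most $t$,
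including $1$. Unique factorization into Lyndon words gives
$\prod_i(1-z^i)^{-L_q(i)}=(1-qz)^{-1}$. The factor $(1-z)^{-1}$ belonging to
$a_1$ turns a count of monomials of degree $t$ into a count of those of degree at
most $t$. Hence
\begin{equation}\label{eq:W}
  |\MM_t|=q^t,\qquad W(t):=\sum_{m\in\MM_t}\deg m=tq^t-\frac{q^t-1}{q-1}.
\end{equation}
The degrees of the multiples in $\MM_k$ of a given variable of weight $j$ add up
to
\[
  F_j:=jq^{k-j}+W(k-j)=kq^{k-j}-\frac{q^{k-j}-1}{q-1},
\]
which is non-increasing in $j$.

\begin{definition}[Moments]
Let $B(N)=\{x\in\ZZ^d:|x_\ell|\le N^{w_\ell}\text{ for all }\ell\}$. A
\emph{configuration} is a tuple $(x^{(1)},\dots,x^{(M)})\in B(N)^M$. Its
\emph{moment vector} is $\bigl(\sum_im(x^{(i)})\bigr)_{m\in\MM_k}$, and $S(N,M)$
is the number of distinct moment vectors. We write $V_t$ for the $q^t\times M$
matrix $\bigl(m(x^{(i)})\bigr)_{m\in\MM_t,\,i\le M}$.
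\end{definition}

The function $S$ is non-decreasing in $N$, and also in $M$, since the origin can
be added as a point. Distinct monomials are linearly independent, so every square
minor of $V_t$ is a nonzero polynomial in the coordinates of the points.

Implied constants in estimates as $n$ or $N$ grows may depend on $q$, $k$ and
$M$. Those in estimates of exponents, such as $O(q^k)$ and $O(1/k)$, are
absolute. We use Vinogradov's mean value theorem in the following form.

\begin{lemma}[{\cite{bdg}, \cite[Cor.~1.3]{wooley}}]\label{lem:vmvt}
For fixed $H,g\ge1$ and $\varepsilon>0$, the system
$\sum_{i\le H}z_i^e=\sum_{i\le H}(z'_i)^e$, $1\le e\le g$, has
$O(T^{H+\varepsilon}+T^{2H-g(g+1)/2})$ solutions in $\{1,\dots,T\}$.
\end{lemma}

\section{From Decks to Moments}\label{sec:moments}

\subsection{Linearizing the product rule}

To a word $X=X_1\cdots X_n$ attach the series
$\ser X=(1+X_1)\cdots(1+X_n)=\sum_uX_u\,u$ in non-commuting letters. The product
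rule \cite{cfl,np} states that $X_uX_v=\sum_\gamma C_\gamma X_\gamma$, where the
integers $C_\gamma$ depend only on $u$, $v$ and $\gamma$. The sum runs over
$|\gamma|\le|u|+|v|$, and its terms of full length form the shuffle of $u$ and
$v$.

Call a series $g=\sum g_uu$ \emph{multiplicative} if it has constant term $1$ and
its coefficients obey the same rule. Let $x(g)$ be the vector of its coefficients
at the Lyndon words indexing our variables. For words $Z$ and $X$ the series
$\ser Z^{-1}\ser X$ is multiplicative. Indeed, each coefficient of
$\ser Z^t\ser X$ is a polynomial in $t\in\ZZ$, and the rule holds for all
$t\ge0$.

\begin{lemma}\label{lem:linear}
Fix $\sigma\in\ZZ$. On the multiplicative series with
$\sum_{a\in\mathcal A}g_a=\sigma$, the functions $g_u$ with $|u|\le k$ span the
same $\QQ$-vector space as the functions $m(x(g))$ with $m\in\MM_k$.
\end{lemma}

\begin{proof}
The product rule expresses $m(x(g))$ linearly in the $g_u$ with $|u|\le\deg m$.
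Conversely, by Radford's theorem \cite{radford} every word $u$ is a rational
combination of shuffles of Lyndon words of total length $|u|$. So $g_u$ is the
same combination of products of Lyndon coefficients, plus coefficients of shorter
words. Induct on $|u|$, and substitute $g_{a_1}=\sigma-\sum_{a\ne a_1}g_a$.
\end{proof}

\subsection{Realizing a box}

For lower bounds, every point of a box must come from a word. The recursion in
the next proof is the one behind Mal'cev's semigroup laws for nilpotent groups
\cite{malcev}.

\begin{lemma}[Switches]\label{lem:switch}
Let $2\le j\le k$ and $R\ge1$. There is a word $Q$ of length $O(R^{1/j})$ with
the following property. Given an integer in $[-R,R]$ for each Lyndon word of
length $j$, there is a word $P$ with $|P|=|Q|$ such that $\ser P-\ser Q$ has no
terms shorter than $j$ and has the given coefficients at those Lyndon words.
\end{lemma}

\begin{proof}
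Call a pair of words $(P,Q)$ an \emph{$i$-switch of value $\delta$} if
$\ser P-\ser Q$ has no terms shorter than $i$ and its part of length $i$ is
$\delta$. For $i\ge2$ this forces $|P|=|Q|$. Exchanging the two words negates the
value, and concatenating $i$-switches adds their values.

Write $\bar Y$ for the sum of the letters of a word $Y$. The identity
\[
  \ser{PYQ}-\ser{QYP}=(\ser P-\ser Q)\ser{YQ}-\ser{QY}(\ser P-\ser Q)
\]
shows that $(PYQ,QYP)$ is an $(i+1)$-switch whose value is the commutator
$[\delta,\bar Y+\bar Q]$. Concatenating it with $(QP,PQ)$ gives the value
$[\delta,\bar Y]$. Start from the $1$-switch formed by $b_1^{t_1}$ and the empty
word, and take $Y=b_2^{t_2},\dots,b_j^{t_j}$ in turn, where the $b_i$ are
letters. The result is a $j$-switch of length $O(\max t_i)$ and value
$t_1\cdots t_j[\dots[b_1,b_2],\dots,b_j]$. In particular, $\pm2^h$ times any
such bracket is the value of a switch of length $O(2^{h/j})$.

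These brackets span the degree-$j$ part of the free Lie ring over $\ZZ$. For each
Lyndon word $\ell$ of length $j$, that part contains an element equal to $\ell$
plus a combination of larger words \cite[Thm.~5.1]{reutenauer}. The prescribed
coefficients are therefore those of an integer combination of brackets with
multipliers $O(R)$.

Take one switch for each bracket, each sign and each power $2^h$ up to this
bound, and let $Q$ be the concatenation of their second words. Its length is a
geometric sum of size $O(R^{1/j})$. To obtain $P$, replace second words by first
words according to the binary digits of the multipliers.
\end{proof}

\begin{lemma}\label{lem:box}
For every integer $N\ge1$ there is a word $Z$ of length $O(N)$ such that each
point of $B(N)$ equals $x(\ser Z^{-1}\ser X)$ for some word $X$ with $|X|=|Z|$.
\end{lemma}

\begin{proof}
We obtain the coordinates of weight at most $j$, by induction on $j$. For $j=1$
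take $Z=a_1^{qN}a_2^N\cdots a_q^N$ and choose the letter counts of $X$.

Suppose that $Z'$ works below weight $j$, and let $g'=\ser{Z'}^{-1}\ser{X'}$
agree with the desired point there. The coefficients of $g'$ of length $j$ are
$O(N^j)$, because $g'$ is a product of $O(N)$ factors $(1+a)^{\pm1}$. Take $Q$
from Lemma~\ref{lem:switch}, with $R$ a large multiple of $N^j$, and put $Z=QZ'$
and $X=PX'$. If $\delta$ is the value of $(P,Q)$, then
\[
  \ser Z^{-1}\ser X=\ser{Z'}^{-1}(1+\delta+\cdots)\ser{X'}
  =g'+\delta+(\text{terms longer than }j).
\]
So $P$ can be chosen to correct the coordinates of weight $j$. The word $Z$ does
not depend on the desired point.
\end{proof}

\begin{proposition}\label{prop:reduce}
There is $c=c(q,k)>0$ such that, for all large $n$,
\[
  S(\lfloor cn\rfloor,M)\le D_{q,k}(n,M)\le S(n,M).
\]
\end{proposition}

\begin{proof}
For $|u|\le k\le n$ we have $\sum_{|v|=k}X_v\,v_u=\binom{n-|u|}{k-|u|}X_u$. Hence
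the deck of a pool is equivalent to the series $\sum_i\ser{X^{(i)}}$ truncated at
length $k$. By Lemma~\ref{lem:linear} with $\sigma=n$, this is equivalent to the
moment vector of the points $x(\ser{X^{(i)}})\in B(n)$. The upper bound follows.

For the lower bound apply Lemma~\ref{lem:box} with $N=\lfloor cn\rfloor$ and $c$
small. Pad $Z$ and all the words $X$ to length $n$ by a common prefix, which does
not alter $\ser Z^{-1}\ser X$. The deck of a pool determines the truncation of
$\sum_i\ser Z^{-1}\ser{X^{(i)}}$. By Lemma~\ref{lem:linear} with $\sigma=0$ it
determines the moment vector of the corresponding configuration, and every
configuration occurs.
\end{proof}

\section{The Upper Bound}\label{sec:upper}

Let $W_{>j}$ be the sum of the degrees of the monomials in $\MM_k$ that contain a
variable of weight greater than $j$. Define
\[
  U=U_q(k,M):=\min_{0\le j\le k}\bigl(M\,E(j)+W_{>j}\bigr).
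\]

\begin{theorem}\label{thm:upper}
For all fixed $q,k\ge2$ and $M\ge1$, $\ D_{q,k}(n,M)=O(n^U)$.
\end{theorem}

\begin{proof}
Fix $j$. The coordinates of weight at most $j$ of all $M$ points can be chosen in
$O(N^{ME(j)})$ ways, and they determine the moments that involve no other
variable. The moment of each remaining monomial $m$ is an integer of size
$O(N^{\deg m})$. Multiply, and apply Proposition~\ref{prop:reduce}.
\end{proof}

\begin{example}
For $q=2$ and $k=3$ the monomials are those of \eqref{eq:seven}, and we obtain
\begin{center}
\begin{tabular}{ccccc}
\toprule
$j$ & $0$ & $1$ & $2$ & $3$\\
\midrule
$ME(j)+W_{>j}$ & $17$ & $M+11$ & $3M+6$ & $9M$\\
\bottomrule
\end{tabular}
\end{center}
The minimum is the sequence displayed in Section~\ref{sec:idea}.
\end{example}

Since $W_{>j}\ge E(k)-E(j)$, we have $U\ge E(k)\ge q^k-1$. In the other
direction, $W_{>j}\le\sum_{i>j}\lambda_iF_i$. As $iM$ increases with $i$ and
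$F_i$ does not, placing the cutoff where they cross, or at $h$ if that is later,
gives
\begin{equation}\label{eq:cross}
  U\le ME(h)+\sum_{j>h}\lambda_j\min(jM,F_j)\qquad(0\le h\le k).
\end{equation}

\section{A Matching Lower Bound for Long Reads}\label{sec:exact}

\textbf{Idea.} When $k$ is large, the moments of a typical configuration reveal
all coordinates of weight at most $k-s$, point by point. Each heavier variable is
then seen through a known matrix $V_t$. We show that one column more than the
number of rows suffices for its moments to fill a fixed proportion of their
range.

\subsection{Recovering the light coordinates}

Call a configuration \emph{regular} if $V_s$ has rank $M$ and the numbers
$x_1^{(i)}$ are distinct. Both conditions hold outside the zero set of a nonzero
polynomial, so the proportion of regular configurations is $1-O(1/N)$. The next
lemma is a form of Prony's method; compare \cite{prony}.

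\begin{lemma}\label{lem:prony}
Let $k\ge2s+1$. If two configurations have the same moments and one is regular,
then after reordering the points they agree in all coordinates of weight at most
$k-s$.
\end{lemma}

\begin{proof}
Let $(x^{(i)})$ be regular and let $(y^{(i)})$ be the other configuration. Choose
polynomials $f_1,\dots,f_M$ of degree at most $s$ with
$f_a(x^{(i)})=\delta_{ai}$, and put $G=(f_a(y^{(i)}))_{a,i}$. The moments of
$f_af_b$ and of $x_1f_af_b$ give
\[
  GG^{\mathsf T}=I,\qquad
  G\operatorname{diag}(y_1^{(i)})\,G^{\mathsf T}=\operatorname{diag}(x_1^{(i)}).
\]
The two diagonal matrices are similar, so after reordering they are equal. Their
entries are distinct, so $G$ is diagonal. The moments of the $f_a$ show that its
row sums are $1$, whence $G=I$. If $w_\ell\le k-s$, the moment of $x_\ell f_a$
now gives $x^{(a)}_\ell=y^{(a)}_\ell$.
\end{proof}

\subsection{One extra strand}

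\begin{lemma}\label{lem:extra}
Let $0\le t<k$, $r=q^t<M$, $j\ge W(t)$ and $\eta>0$. There is $c>0$ such that,
for large $N$ and all but a fraction $\eta$ of the configurations, $V_tz$ takes
at least $cN^{jr+W(t)}$ values as $z$ ranges over $\ZZ^M\cap[-N^j,N^j]^M$.
\end{lemma}

\begin{proof}
Choose the configuration uniformly at random. Let $V$ consist of the first $r+1$
columns of $V_t$. Let $\Delta$ be the determinant of its first $r$ columns, and
$\gamma$ the greatest common divisor of its maximal minors.

\emph{Step 1: $\Delta$ is large.} It is a nonzero homogeneous polynomial of
degree $W(t)$. So $\Delta/N^{W(t)}$ converges in law to the value of that
polynomial at a uniform point of a real cube, which is almost surely nonzero.
Hence $|\Delta|\ge c_1N^{W(t)}$ with probability at least $1-\eta/2$, for some
$c_1>0$.

\emph{Step 2: $\gamma$ is bounded.} This is an instance of Ekedahl's sieve
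\cite{ekedahl}. For a prime $\pi$, call a column \emph{redundant} if, modulo
$\pi$, the earlier columns span a proper subspace that contains it. If
$\pi\mid\gamma$, at least two columns are redundant. Given the earlier columns,
redundancy forces a nonzero polynomial over $\mathbb F_\pi$ of bounded degree to
vanish at the new point. By the Schwartz--Zippel bound this has probability
$O(1/\pi+1/N)$. So the probability that $\gamma$ has a prime factor in
$(\pi_0,N]$ is $O(\sum_{\pi>\pi_0}\pi^{-2})=O(1/\pi_0)$.

Suppose next that $\Delta\ne0$ and that a prime $\pi>N$ divides $\gamma$. The
first redundant column has some index $i\le r$, and $\pi$ divides all $i\times i$
minors of the first $i$ columns. These minors are of size $N^{O(1)}$ and not all
zero, so they leave $O(1)$ candidates for $\pi$. For each candidate a later
column is redundant with conditional probability $O(1/N)$. This case therefore
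has probability $O(1/N)$.

Finally, for fixed $\pi\le\pi_0$ and $a$, the probability that $\pi^a\mid\Delta$
tends to the corresponding $\pi$-adic measure. That measure tends to $0$ as $a$
grows, because a nonzero polynomial has a null zero set. Altogether, $\gamma$ is
bounded by a constant with probability at least $1-\eta/2$.

\emph{Step 3: counting.} The integer kernel of $V$ is generated by a vector with
last entry $\Delta/\gamma$. So, for a suitable $c\le1$, the matrix $V$ is
injective on the integer vectors whose last entry lies in $[0,cN^{W(t)})$. As
$j\ge W(t)$, at least $cN^{jr+W(t)}$ of them lie in $[-N^j,N^j]^{r+1}$.
\end{proof}

\subsection{The bound}

\begin{theorem}\label{thm:exact}
If $k>M\lceil\log_qM\rceil$, then $D_{q,k}(n,M)=\Theta(n^U)$, and
\[
  U=M\,E(k-s)+\sum_{t=0}^{s-1}L_q(k-t)\left(kq^t-\frac{q^t-1}{q-1}\right).
\]
\end{theorem}

\begin{proof}
The hypothesis gives $k\ge2s+1$. For $t<s$ we have $q^t<M$ and
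$t+W(t)\le t(1+q^t)\le tM<k$, so Lemma~\ref{lem:extra} applies with $j=k-t$. At
least half of the configurations are regular and satisfy its conclusion for every
$t<s$. These conditions involve only coordinates of weight at most $k-s$. Up to
reordering, they leave $\Omega(N^{ME(k-s)})$ choices of those coordinates. By
Lemma~\ref{lem:prony}, different choices never give the same moments.

Fix one choice. If a variable of weight $k-t$, with $t<s$, takes the values
$z\in\ZZ^M$ on the $M$ points, then $V_tz$ is part of the moment vector. It takes
$\Omega(N^{F_{k-t}})$ values and does not depend on the other heavy variables.
Multiplying gives a lower bound with the displayed exponent. That exponent is at
least $U$ by \eqref{eq:cross}, and hence equals $U$ by Theorem~\ref{thm:upper}.
\end{proof}

For the DNA alphabet and $k=3$, a second strand raises the exponent from $75$ to
$90$.

\section{A Lower Bound for Pools of Moderate Size}\label{sec:moderate}

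\subsection{Overview}

For larger $M$ the condition $j\ge W(t)$ fails, and many extra columns must
cooperate. We do not know that they do so for a typical configuration. However,
the matrices $V_t$ with $t\le s$ involve only variables of weight at most $s$,
which account for only $ME(s)\le2qM^2$ in the exponent. We give these variables
up and look for a single good choice of them.

To find it, we write integers in a large base and treat the base as an
indeterminate $\tau$. The task becomes to show that the kernel of a generic
polynomial matrix has no vector of unexpectedly small degree. The argument
follows the proof of the Grauert--M\"ulich theorem \cite{oss}; see \cite{prt} for
a version on rational curves. No geometry is needed to read it.

\subsection{A degree bound}

In this subsection and the next, points have only the coordinates of weight at
most $t$. For points on a line, the following bound is a consequence of a theorem
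of Kleitman and Lov\'asz \cite{lovasz}.

\begin{lemma}\label{lem:degree}
Let $1\le t\le k$. Let $G(y^{(1)},\dots,y^{(h)})$ be a nonzero rational
polynomial that vanishes whenever the rational points $y^{(i)}$ take fewer than
$q^t$ distinct values. Then $\deg G\ge W(t)$.
\end{lemma}

\begin{proof}
Put $G_h=G$. Let $d_i$ be the degree of $G_i$ in the point $y^{(i)}$, and let
$G_{i-1}\ne0$ be the coefficient in $G_i$ of a monomial in $y^{(i)}$ of that
degree. Then $G_0$ is a nonzero constant and $\deg G\ge\sum d_i$. List all
monomials in one point as $m_1,m_2,\dots$ by non-decreasing degree.

We choose $y^{(1)},y^{(2)},\dots$ in turn, keeping two properties. First,
$G_i(y^{(1)},\dots,y^{(i)})\ne0$. Second, the distinct points $p_1,\dots,p_\nu$
used so far satisfy $\det(m_a(p_b))_{a,b\le\nu}\ne0$.

At step $i$ the polynomial $f=G_i(y^{(1)},\dots,y^{(i-1)},\cdot)$ is nonzero and
has degree $d_i$. If $f(p_b)\ne0$ for some $b$, use $p_b$ again. Otherwise the
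second property shows that $f$ is not a combination of $m_1,\dots,m_\nu$, so
$d_i\ge\deg m_{\nu+1}$. In that case choose a new point at which neither $f$ nor
the enlarged determinant vanishes.

At the end $G$ is nonzero at the chosen points, so $\nu\ge q^t$. Hence
$\sum d_i\ge\sum_{a\le q^t}\deg m_a=W(t)$.
\end{proof}

\subsection{Points with polynomial coordinates}

Fix an integer $p\ge1$. Let the $c_{i,\ell,\nu}$ be indeterminates, let $\KK$ be
the field they generate over $\QQ$, and put
\[
  Y^{(i)}_\ell=\sum_{\nu=0}^{pw_\ell}c_{i,\ell,\nu}\,\tau^\nu
  \qquad(1\le i\le M,\ w_\ell\le t).
\]
Let $V_t(Y)$ be the matrix $V_t$ of these $M$ points. Its entries lie in
$\KK[\tau]$.

\begin{proposition}\label{prop:rank}
For $0\le t\le k$ and $T\ge1$, the $\KK$-linear map $z\mapsto V_t(Y)z$, on the
vectors $z\in\KK[\tau]^M$ of degree less than $T$, has rank at least
\[
  \min\bigl(TM,\ Tq^t+pW(t)\bigr)-M^2 .
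\]
\end{proposition}

\begin{proof}
Put $r=q^t$. The matrix has rank $\min(r,M)$ over $\KK(\tau)$, so the claim is
clear if $M\le r$. It is also clear if $t=0$. Otherwise the kernel in
$\KK[\tau]^M$ is free of rank $\kappa=M-r\ge1$. Choose a basis
$z_1,\dots,z_\kappa$ whose degrees $\delta_1\le\dots\le\delta_\kappa$ have the
least possible sum. The leading coefficient vectors are independent, since a
relation would let us lower one degree. Consequently
\begin{equation}\label{eq:predict}
  \deg_\tau\sum_bf_bz_b=\max_b(\deg_\tau f_b+\delta_b)\qquad(f_b\in\KK[\tau]).
\end{equation}
Let $a$ be the least index such that $a=\kappa$ or $\delta_{a+1}\ge\delta_a+2$,
and put $\omega=z_1\wedge\dots\wedge z_a$. Its coordinates are the $a\times a$
minors of $(z_1,\dots,z_a)$.

\emph{Step 1: the direction of $\omega$ depends only on $\tau$ and $Y$.} Consider
the derivations
\[
  \partial=\frac{\partial}{\partial c_{i,\ell,\nu}}
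  -\tau\,\frac{\partial}{\partial c_{i,\ell,\nu-1}}\qquad(1\le\nu\le pw_\ell).
\]
Each kills $\tau$ and every coordinate of $Y$. So it maps the kernel into itself,
and it raises degrees by at most one. By \eqref{eq:predict} and the choice of
$a$, it maps $z_1,\dots,z_a$ into their own span. Hence $\partial\omega$ is a
multiple of $\omega$, and $\partial$ kills all ratios of coordinates of $\omega$.

The ring $\QQ[\tau,c]$ is a polynomial ring in $\tau$, the $Y^{(i)}_\ell$, and
the $c_{i,\ell,\nu}$ with $\nu\ge1$. In these coordinates our derivations are
unitriangular combinations of the partial derivatives in the last group. Their
common field of constants is therefore $\QQ(\tau,Y)$. So $\omega$ is proportional
to $G(\tau,Y)$, where $G=(G_I)_{|I|=a}$ is a vector of polynomials in
$\QQ[\tau,y]$ with no common factor.

\emph{Step 2: comparing degrees.} By the description of $\QQ[\tau,c]$ just given,
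the $G_I(\tau,Y)$ have no common factor in that ring. By Gauss's lemma they have
none in $\KK[\tau]$. Thus $\omega$ is a polynomial multiple of $G(\tau,Y)$. Fix
$I$ with $G_I\ne0$. The leading coefficients of the $Y^{(i)}_\ell$ are
independent indeterminates, so the top terms in $\tau$ do not cancel on
substitution. Therefore
\[
  \delta_1+\dots+\delta_a\ \ge\ \deg_\tau\omega\ \ge\ \deg_\tau G_I(\tau,Y)\
  \ge\ p\deg_yG_I .
\]

\emph{Step 3: $\deg_yG_I\ge W(t)$.} Choose $i_0\in I$ and put
$J=I\setminus\{i_0\}$. For a polynomial $f$ of degree at most $t$, the vector
$(f(Y^{(i)}))_i$ is orthogonal to $z_1,\dots,z_a$. Contracting it with $\omega$
gives the polynomial identity
\[
  \sum_{i\notin J}\pm f(y^{(i)})\,G_{J\cup\{i\}}(\tau,y)=0 .
\]
Give the points $y^{(i)}$ with $i\notin I$ rational values, fewer than $r$ of
them distinct. Some nonzero $f$ of degree at most $t$ vanishes at all of them.
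The identity becomes $f(y^{(i_0)})G_I=0$, so $G_I$ vanishes identically in the
remaining variables. Now specialize $\tau$ and the points indexed by $I$ so that
$G_I$ stays nonzero, and apply Lemma~\ref{lem:degree}.

\emph{Step 4: the rank.} We have shown $\delta_1+\dots+\delta_a\ge pW(t)$, and
$\delta_b\le\delta_1+b-1$ for $b\le a$. Hence
$\kappa\delta_1\ge a\delta_1\ge pW(t)-M^2$. By \eqref{eq:predict}, the kernel
vectors of degree less than $T$ form a space of dimension at most
$\kappa\max(T-\delta_1,0)$. The rank is thus at least
$\min(TM,Tr+\kappa\delta_1)$.
\end{proof}

\subsection{The bound}

\begin{theorem}\label{thm:moderate}
For all $q,k\ge2$ and $M\ge1$, $\ U-2qM^2\le\elo\le\ehi\le U$.
\end{theorem}

\begin{proof}
Put $h=\min(s,\lfloor k/2\rfloor)$. For $h<j\le k$ put $t_j=\min(k-j,s)$. Then
$t_j\le h$, and
\[
  \min\bigl(jM,\ jq^{t_j}+W(t_j)\bigr)=\min(jM,F_j),
\]
since both sides equal $jM$ when $k-j\ge s$. Fix $p$ and form the polynomials
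$Y^{(i)}_\ell$ for $w_\ell\le h$. Give their coefficients integer values that
preserve the ranks in Proposition~\ref{prop:rank} for all pairs
$(t,T)=(t_j,pj)$. This only requires finitely many nonzero polynomials not to
vanish. The resulting ranks satisfy $R_j\ge p\min(jM,F_j)-M^2$.

For a large integer $b$, fix the coordinates of weight at most $h$ to be
$Y^{(i)}_\ell(b)$. They fit in $B(Cb^p)$, with $C$ independent of $b$. For a
variable of weight $j>h$, select $R_j$ of the coefficients of $z$ on which
$z\mapsto V_{t_j}(Y)z$ is injective. Let them range over the integers of
$[0,\varepsilon b]$, set the others to zero, and give the variable the values
$z(b)\in[0,b^{pj}]^M$.

For a small constant $\varepsilon>0$, all coefficients of $V_{t_j}(Y)z$ are
integers of absolute value less than $b/2$. This vector is then determined by its
value at $\tau=b$, which is part of the moment vector. So the variable supplies
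at least $(\varepsilon b)^{R_j}$ distinguishable choices, whatever the other
heavy variables are. By Proposition~\ref{prop:reduce} and monotonicity of $S$,
\[
  \elo\ge\sum_{j>h}\lambda_j\min(jM,F_j)-\frac{dM^2}{p}.
\]
Letting $p\to\infty$ and using \eqref{eq:cross} gives $\elo\ge U-ME(h)$. Finally,
$E(h)\le2q^s\le2qM$.
\end{proof}

\section{A Lower Bound for Large Pools}\label{sec:large}

\subsection{Overview}

Beyond $M\approx q^{k/2}$, the monomials we must control are products of several
variables that all need to move. We divide the pool into zones, much as \cite{np}
divides a single word. In zone $\mu$ the first $\mu$ coordinates are frozen, and
the later ones act as dials. Each group of points has a mirror group that cancels
its effect on the moments assigned to earlier zones.

The \emph{last variable} of a monomial is the one of largest index. We control
monomials whose last variable has exponent at most $g$, for $g=1$ or $g=k$. A
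\emph{cell} is a group of $H$ points, where $H=1$ if $g=1$ and $H=2k^2$ if $g=k$.

\begin{lemma}[Mirrors]\label{lem:mirror}
Let $\Sigma$ be the set of vectors $(\sum_iz_i^e)_{1\le e\le g}$ with
$z\in\{1,\dots,T\}^H$. For some $c_T\in\ZZ^g$, the set
$\Sigma_T^*=\Sigma\cap(c_T-\Sigma)$ has $\Omega(T^{g(g+1)/2})$ elements.
\end{lemma}

\begin{proof}
We have $|\Sigma|=\Omega(T^{g(g+1)/2})$. This is trivial for $g=1$, and follows
from Lemma~\ref{lem:vmvt} and the Cauchy--Schwarz inequality for $g=k$. Sums of
two elements of $\Sigma$ take $O(T^{g(g+1)/2})$ values. Let $c_T$ be a most
frequent one.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $Q\subset\ZZ^a$ be a box, $A\subseteq Q$, and $\Phi$ a linear map. Then
$|\Phi(A)|\ge2^{-a}|\Phi(Q)|\,|A|/|Q|$.
\end{lemma}

\begin{proof}
Let $Q'\subseteq Q$ contain one point from each fibre of $\Phi$ on $Q$. If $A'$
is a fibre of $\Phi$ on $A$, the sums in $Q'+A'$ are distinct. So
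$|\Phi(Q)|\,|A'|\le|Q+Q|\le2^a|Q|$.
\end{proof}

\subsection{The configuration}

\begin{proposition}\label{prop:zones}
Let $1\le j\le k$ and $M\ge2H(\lceil k/j\rceil+1)q^{k-j}$. Let $R$ be the sum of
the degrees of the monomials in $\MM_k$ whose last variable has weight at least
$j$ and exponent at most $g$. Then $D_{q,k}(n,M)=\Omega(n^R)$.
\end{proposition}

\begin{proof}
Write each such monomial as $x_\ell^em$, where $m$ involves only variables before
$x_\ell$. Its \emph{type} is $(\ell,\mu)$, where $x_\mu$ is the last variable of
$m$, and $\mu=0$ if $m=1$. Put $u=\lceil k/j\rceil$ and $N=b^u$, with $b$ a large
integer.

\emph{Step 1: the zones.} Zone $0$ is a single cell. For $\mu\ge1$, let
$\mathcal C_\mu\subset\NN^\mu$ be the set of exponent vectors of the monomials in
$\MM_{k-j}$ with last variable $x_\mu$. For each $\beta\in\mathcal C_\mu$ and
each $0\le p\le u$, zone $\mu$ has a \emph{main cell}, whose points begin with
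\[
  (b^{pw_1}\beta_1,\dots,b^{pw_\mu}\beta_\mu),
\]
and a \emph{mirror cell}, whose points begin in the same way except that their
$\mu$-th coordinate is $0$. This uses at most $2H(u+1)q^{k-j}$ points. Any others
are placed at the origin.

In zone $\mu$, the coordinates $\ell>\mu$ with $w_\ell<j$ are $0$. For $\ell>\mu$
with $w_\ell\ge j$, put $T=N^{w_\ell}$. A setting of the \emph{dial} $(\ell,\mu)$
is a choice of $\sigma_{\beta,p}\in\Sigma_T^*$ for each main cell. The $\ell$-th
coordinates are given power sums $\sigma_{\beta,p}$ in the main cell and
$c_T-\sigma_{\beta,p}$ in its mirror, using one fixed representation of each
vector. For $\mu=0$ we choose one vector of $\Sigma_T^*$ for the single cell. All
points lie in $B(kN)$.

\emph{Step 2: the range of one dial.} Let $R_{\ell,\mu}$ be the sum of the
degrees of the monomials of type $(\ell,\mu)$. We claim that the contribution of
zone $\mu$ to their moments takes $\Omega(N^{R_{\ell,\mu}})$ values. For $\mu=0$
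this follows by projecting $\Sigma_T^*$. For $\mu\ge1$, the contribution to the
moment of $x_\ell^ex^\alpha$ is
\begin{equation}\label{eq:dial}
  \sum_{p=0}^ub^{\,p\deg x^\alpha}
  \sum_{\beta\in\mathcal C_\mu}\beta^\alpha\sigma_{\beta,p}^{(e)} .
\end{equation}
It is linear in the setting and depends on no other dial. By
Lemmas~\ref{lem:mirror} and~\ref{lem:dense}, it suffices to prove the claim when
the $\sigma^{(e)}_{\beta,p}$ range independently over the integers of
$[-HT^e,HT^e]$. We may then treat each $e$ separately.

Let $\mathcal D\subseteq\mathcal C_\mu$ be the set of $\alpha$ that occur with
this $e$. The matrix $(\beta^\alpha)_{\alpha,\beta\in\mathcal D}$ is invertible.
To see this, let a prime denote subtraction of $1$ from the last coordinate, so
that $\beta^\alpha=\beta_\mu\beta^{\alpha'}$ with $\beta_\mu\ge1$. The set of all
$\alpha'$ is closed under decreasing coordinates within $\NN^\mu$. Hence the
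functions $\beta^{\alpha'}$ span the same space as the functions
$\prod_\nu\binom{\beta'_\nu}{\alpha'_\nu}$, and the matrix of the latter is
unitriangular.

Let $\Delta\ne0$ be the determinant. Using the adjugate matrix, we can make the
inner sums in \eqref{eq:dial} equal to $\Delta\xi_{\alpha,p}$, for arbitrary
integers $\xi_{\alpha,p}\in[0,\varepsilon T^e]$ and a constant $\varepsilon>0$.
Now $\deg x^\alpha\le k-1$ and $T^e\ge b^{uj}\ge b^k$. So for large $b$ these
digits range beyond the base $b^{\deg x^\alpha}$, and
$\sum_pb^{p\deg x^\alpha}\xi_{\alpha,p}$ takes every integer value from $0$ to
its maximum. That gives $\Omega(T^eN^{\deg x^\alpha})$ values, independently for
each $\alpha$, and proves the claim.

\emph{Step 3: independence.} For each dial keep one setting for each value found
in Step 2. Compare two different settings of all the dials, and let $(\ell,\mu)$
be the lexicographically first dial at which they differ. Consider the
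contribution of zone $\nu$ to the moments of the monomials $x_\ell^em$ of type
$(\ell,\mu)$.
\begin{itemize}
\item If $\nu\ge\ell$, it involves only frozen coordinates.
\item If $\mu<\nu<\ell$, then $m$ has the same frozen value on a main cell and on
its mirror. The pair contributes that value times the $e$-th entry of $c_T$,
whatever the setting.
\item If $\nu<\mu$, it involves only dials preceding $(\ell,\mu)$.
\item If $\nu=\mu$, the two vectors of contributions differ.
\end{itemize}
The two moment vectors therefore differ. Multiplying over the dials gives
$S(kN,M)=\Omega(N^R)$ for $N=b^u$. Monotonicity and
Proposition~\ref{prop:reduce} finish the proof.
\end{proof}

\begin{corollary}\label{cor:sat}
If $M\ge4k^2(k+1)q^{k-1}$, then $D_{q,k}(n,M)=\Theta(n^U)$ and
$U=kq^k-\frac{q^k-1}{q-1}$.
\end{corollary}

\begin{proof}
Take $j=1$ and $g=k$. Then $R=W(k)=W_{>0}\ge U$. Compare with
Theorem~\ref{thm:upper}.
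\end{proof}

\subsection{Counting monomials in light variables}

Dickman's function is the continuous solution of $\rho(v)=1$ on $[0,1]$ and
$v\rho'(v)=-\rho(v-1)$ for $v>1$. It satisfies $0<\rho(v)\le1/\Gamma(v+1)$
\cite[Ch.~III.5]{tenenbaum}. Put $\phi(x)=\rho(1/x)$ for $0<x\le1$ and
$\phi(x)=0$ for $x\le0$. Then $\phi$ is continuous, and
\begin{equation}\label{eq:phi}
  0\le\phi'(x)=\rho(1/x-1)/x=O(x)\qquad(0<x<1).
\end{equation}

Let $\Psi(a,i)$ count the monomials of $\MM_a$ in the variables of weight at most
$i$. We estimate it through the known resemblance between Lyndon factors of
random words and cycles of random permutations \cite{dmp}.

\begin{lemma}\label{lem:smooth}
For $1\le a\le k$ and $0\le i\le a$,
$\ \Psi(a,i)=q^a\bigl(\phi(i/a)+O(1/a)\bigr)$.
\end{lemma}

\begin{proof}
The case $i=0$ is trivial. Let $\nu(a,i)$ be the proportion of permutations of
$a$ letters with no cycle longer than $i$. It is the coefficient of $z^a$ in
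$\exp(\sum_{b\le i}z^b/b)$. For $a\ge i\ge1$, Ford \cite[Thm.~1.17]{ford} proves
\[
  \rho(a/i)\le\nu(a,i)\le\rho\bigl((a+1)/(i+1)\bigr).
\]
By \eqref{eq:phi} it follows that $\nu(a,i)=\phi(i/a)+O(1/a)$, and that
$\nu(a',i)=O(i/a')$ for all $a'\ge1$.

The number $\Psi(a,i)$ is the coefficient of $z^a$ in
$\prod_{w\le i}(1-z^w)^{-L_q(w)}$. On replacing $z$ by $z/q$, this product
becomes
\[
  \exp\Bigl(\sum_{b\le i}\frac{z^b}b\Bigr)\exp\Bigl(\sum_{b>i}\frac{c_bz^b}b\Bigr),
  \qquad c_b=q^{-b}\sum_{w\mid b,\ w\le i}wL_q(w)\le2q^{-b/2}.
\]
Write the second factor as $1+\sum_{b>i}\gamma_bz^b$. It is bounded at $z=5/4$ by
an absolute constant, so $0\le\gamma_b=O((4/5)^b)$. Hence
\[
  q^{-a}\Psi(a,i)-\nu(a,i)=\sum_{i<b\le a}\gamma_b\,\nu(a-b,i)
  =O\Bigl(\frac ia\bigl(\tfrac45\bigr)^i+\bigl(\tfrac45\bigr)^{a/2}\Bigr)=O(1/a),
\]
where the sum was split at $b=a/2$.
\end{proof}

\subsection{The bound}

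\begin{theorem}\label{thm:dickman}
Let $q,k\ge2$ and $M\ge1$, and write $M=q^{\theta k}$. Each of $\elo$, $\ehi$ and
$U$ equals
\[
  kq^k\bigl(1-\phi(1-\theta)\bigr)+O(q^k),
\]
with an absolute implied constant.
\end{theorem}

\begin{proof}
\emph{Upper estimate.} Take $j=\max(0,k-s)$ in the definition of $U$. Then
$ME(j)\le2q^k$ and $W_{>j}\le k(q^k-\Psi(k,j))$. Since $j/k$ is within $1/k$ of
$\max(0,1-\theta)$, Lemma~\ref{lem:smooth} and \eqref{eq:phi} give the required
upper estimate for $U$. Recall that $\elo\le\ehi\le U$.

\emph{Lower estimate.} If $M\le3$, the main term is $O(q^k)$ and there is nothing
to prove. Otherwise Proposition~\ref{prop:zones} applies with $g=1$ and $j=k$.
Let $j$ be the least value for which it applies with $g=1$, and put $x=(j-1)/k$.

The monomials of $\MM_k$ whose last variable is repeated number at most
\[
  \sum_{i\le k/2}L_q(i)\,\Psi(k-2i,i)=O(q^k/k).
\]
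Indeed, a term with $i\le k/4$ is $O(q^{k-i}/k)$ by Lemma~\ref{lem:smooth} and
$L_q(i)\le q^i/i$, while every term is at most $q^{k-i}$. Also
$\sum_{m\in\MM_k}(k-\deg m)\le q^k$ by \eqref{eq:W}. Therefore
\[
  \elo\ge R\ge k\bigl(q^k-\Psi(k,j-1)\bigr)-O(q^k)=kq^k\bigl(1-\phi(x)\bigr)-O(q^k).
\]
It remains to show that $\phi(x)\le\phi(1-\theta)+O(1/k)$. This is clear if $j=1$
or $x\le1-\theta$. Otherwise the minimality of $j$ gives $M<(6/x)q^{k(1-x)}$, so
$x-(1-\theta)<k^{-1}\log_q(6/x)$. By \eqref{eq:phi},
$\phi(x)-\phi(1-\theta)=O\bigl(k^{-1}x\log(6/x)\bigr)=O(1/k)$.
\end{proof}

For $\theta\le\frac12$ the main term is $kq^k\ln\frac1{1-\theta}$. So a pool of
about $q^{k/2}$ strands already attains a fraction $\ln2+O(1/k)$ of the largest
exponent available to any pool.

\begin{corollary}\label{cor:relative}
Uniformly in $q$ and $M$, $\ \elo\ge(1-O(1/k))\,U$.
\end{corollary}

\begin{proof}
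Recall that $U\ge q^k-1$. For $\theta\le\frac14$ use Theorem~\ref{thm:moderate}.
For $\theta>\frac14$, Theorem~\ref{thm:dickman} gives $U=\Omega(kq^k)$ and
$U-\elo=O(q^k)$.
\end{proof}

\section{Matching Lower Bounds for \texorpdfstring{$k=2$}{k=2} and for
\texorpdfstring{$q=2$, $k=3$}{q=2, k=3}}\label{sec:small}

In the two cases settled in \cite{np} for one word, we can find the exponent for
every pool size.

\begin{theorem}\label{thm:k2}
For all $q\ge2$ and $M\ge1$, $\ D_{q,2}(n,M)=n^{U+o(1)}$, where
$U=(q-1)\bigl(q+\min(M,q+1)\bigr)$.
\end{theorem}

\begin{proof}
The three terms defining $U$ are $(q-1)(2q+1)$, $(q-1)(M+q)$ and $M(q^2-1)$,
which gives its value. By Theorem~\ref{thm:exact} and monotonicity we may assume
$2\le M\le q+1$.

The variables of weight two contribute an independent factor
$\Theta(N^{q(q-1)})$. The values of the other variables form vectors
$v_1,\dots,v_{q-1}\in\ZZ^M$. With $v_0=(1,\dots,1)$, their moments form the Gram
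matrix of $v_0,\dots,v_{q-1}$. Keep the tuples for which $v_0,\dots,v_{M-2}$
extend to a basis of $\ZZ^M$. They number $\Omega(N^{(q-1)M})$. Indeed, modulo
$v_0$ the condition asks that an $(M-2)\times(M-1)$ integer matrix have coprime
maximal minors, and such matrices have positive density \cite{maze}. It suffices
to show that only $N^{o(1)}$ of these tuples share a Gram matrix.

Let $G$ be the Gram matrix of $v_0,\dots,v_{M-2}$, and $\Delta=\det G=N^{O(1)}$.
Complete the basis by a vector $v$, and put $\beta=(v\cdot v_i)_{i\le M-2}$. The
Gram determinant of the basis is
$1=\Delta\,(v\cdot v-\beta^{\mathsf T}G^{-1}\beta)$. Thus
$\beta^{\mathsf T}G^{-1}\beta\equiv-1/\Delta\pmod1$, and $\beta$ generates the
group $\ZZ^{M-1}/G\ZZ^{M-1}$, which has order $\Delta$. Any other tuple with the
same $G$ gives a class $a\beta$ with $a^2\equiv1\pmod\Delta$. There are
$N^{o(1)}$ such classes.

Adding integer combinations of $v_0,\dots,v_{M-2}$ to $v$ brings $\beta$ to a
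fixed representative of its class. The Gram matrix of the basis is then
determined, and so is the basis, up to a signed permutation of the coordinates.
Each later $v_i$ has a known length and known inner products with $M-1$
independent vectors, which leaves at most two choices for it.
\end{proof}

\begin{theorem}\label{thm:23}
For all $M\ge1$, $\ D_{2,3}(n,M)=n^{U+o(1)}$, where $U=\min(9M,3M+6,M+11,17)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:exact} covers $M\le2$. Let $M\ge3$. The variables have weights
$1,2,3,3$. By Lemma~\ref{lem:extra} with $t=1$ and $j=2$, at least half of the
tuples $(x_1^{(i)})_i$ allow $\Omega(N^5)$ values of the moments of $x_2$ and
$x_1x_2$. By Lemma~\ref{lem:vmvt}, applied after a translation, and the
Cauchy--Schwarz inequality, these tuples give at least $N^{\min(M,6)-o(1)}$
values of the moments of $x_1,x_1^2,x_1^3$. The last two variables contribute
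$\Omega(N^6)$. The total exponent is $\min(M,6)+11=U$.
\end{proof}

The term $o(1)$ in Theorem~\ref{thm:k2} cannot always be replaced by a constant
factor.

\begin{proposition}\label{prop:log}
$D_{2,2}(n,3)=\Theta\bigl(n^5/\sqrt{\log n}\bigr)$.
\end{proposition}

\begin{proof}
The variable of weight two contributes $\Theta(N^2)$. Let $a,b,c$ be the three
values of $x_1$, and put $u=a-b$ and $v=b-c$. Since
\[
  3(a^2+b^2+c^2)-(a+b+c)^2=2(u^2+uv+v^2),
\]
the remaining moments are equivalent to the pair $(a+b+c,\ u^2+uv+v^2)$. By
Bernays' theorem \cite{bernays}, this quadratic form represents
$\Theta(T/\sqrt{\log T})$ integers up to $T$. So there are
$O(N^3/\sqrt{\log N})$ pairs. Conversely, a represented integer up to $N^2/8$ has
$|u|,|v|\le N/2$. Letting $b$ range over $[-N/2,N/2]$ then gives $\Omega(N)$
values of $a+b+c$.
\end{proof}

\section{The bound conjecture for pools}\label{sec:conj}

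By Proposition~\ref{prop:log}, the conjecture of \cite{np} does not extend to
pools in the form $\Theta(n^U)$. We expect it to extend at the level of
exponents.

\begin{conjecture}\label{conj:pool}
$D_{q,k}(n,M)=n^{U_q(k,M)+o(1)}$ for all fixed $q,k\ge2$ and $M\ge1$.
\end{conjecture}

Theorems~\ref{thm:exact}, \ref{thm:k2} and~\ref{thm:23} and
Corollary~\ref{cor:sat} prove this in their stated ranges. Elsewhere we have
shown only that $U-\elo\le\min\{2qM^2,O(q^k)\}$, and we have not shown that
$\elo=\ehi$. When $k\ge2s+1$, Lemma~\ref{lem:prony} would close the gap if most
integer configurations behaved as well as the special ones of
Section~\ref{sec:moderate}.

\section{Conclusion}

The deck of a pool records the moments of the Lyndon coordinates of its strands.
Counting moment vectors determines the growth exponent up to a relative error
$O(1/k)$, for every alphabet and pool size. It gives the exact order of growth
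when $k$ is large in terms of $M$, and when $M$ is large in terms of $q$ and $k$.
Conjecture~\ref{conj:pool} remains open in general between these two ranges.

\end{document}
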